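# Exact Learning Guarantees for the Inconsistent Quadratic Surrogate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning with the quadratic surrogate when the score subspace is too small for consistency. Struminsky, Lacoste-Julien and Osokin bounded the calibration function of this setting from below. We replace their bound by an identity, valid for every finite loss and every score subspace. We then determine the sharp asymptotics for their ranking example, the mean average precision loss with $r$ items, of which at most $s$ are relevant. If $s\to\infty$ and $s=o(r/\log^2 r)$, the earlier bound is zero up to accuracy $1-o(1)$, whereas the true level of consistency tends to $1/e$. If $s=r$, the level is $1-\exp\bigl(-(2+o(1))\sqrt{\log\varphi\,\log\log r}\bigr)$, where $\varphi$ is the golden ratio. In both regimes we find the calibration function above the level up to constant factors.

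## 1 Introduction

A surrogate loss is consistent if minimizing its risk also minimizes the risk of the task loss. The calibration function makes this quantitative: it tells how accurately the surrogate must be minimized to reach a given accuracy on the task [1, 10]. In structured prediction, its size governs the available guarantees on sample complexity [6].

Consistency can be expensive. For the mean average precision (mAP) loss, no convex surrogate that scores the items and sorts them is consistent [2]. It is therefore important to know what an inconsistent surrogate does guarantee.

Struminsky et al. [11] addressed this question for the quadratic surrogate. Their main theorem is a lower bound on the calibration function that can be positive without consistency. It uses only the fact that the predicted output scores at least as high as *one* other output. As we show, this can lose essentially the whole guarantee.

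**Contributions.** We give an exact formula for the calibration function, for every loss and every score subspace (Theorem 2). It has the same shape as the bound of [11], with the single competing output replaced by a mixture. We also find how many outputs the mixture needs in the worst case.

The formula follows from convex duality. Most of our technical work goes into evaluating the calibration function for mAP (Theorems 5 and 6). With $r$ items and at most $s$ relevant ones, the results are as follows.

| Regime | The bound of [11] is zero up to | True level of consistency | Calibration function above the level |
|---|---|---|---|
| $s\to\infty$, $s=o(r/\log^2r)$ | $1-o(1)$ | $1/e+o(1)$ | $\Theta(1/(rs))$ |
| $s=r$ | $1-O(\sqrt{\log r/r})$ | $1-e^{-(2+o(1))\sqrt{\log\varphi\log\log r}}$ | $\Theta(\log^2r/r^2)$ |

The same analysis shows that the softmax cross-entropy with normalized targets has worst-case level exactly $1/e$ (Corollary 7).

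Sections 2 and 3 recall the setting and the known bound. Section 4 states the formula, Section 5 treats mAP, and Section 6 discusses related work. All proofs are in the appendix.

## 2 Notation and Preliminaries

We use the setting of [6, 11]. There are $k\ge2$ possible predictions and $m$ ground-truth labels, and the task loss is a matrix $L\in\mathbb R^{k\times m}$. Scores belong to a subspace $\mathcal F\subseteq\mathbb R^k$, and $P$ is the orthogonal projection onto it. The prediction $\operatorname{pred}(f)$ is the index of the largest entry of $f$, with ties broken by a fixed order.

We write $\Delta_m$ for the probability simplex, $\mathbf e_c$ for a standard basis vector, $\|\cdot\|$ for the Euclidean norm, $x_+=\max(x,0)$ and $[n]=\{1,\dots,n\}$. Logarithms are natural.

For a conditional distribution $q\in\Delta_m$, the expected loss of prediction $c$ is $\ell_c(q)=(Lq)_c$. The excess task risk and the excess risk of a surrogate $\Phi$ are
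$$
\delta\ell(f,q)=\ell_{\operatorname{pred}(f)}(q)-\min_c\ell_c(q),\qquad
\delta\phi(f,q)=\mathbb E_{q}\Phi(f,y)-\inf_{f'\in\mathcal F}\mathbb E_{q}\Phi(f',y).
$$

## 3 Calibration Functions and Consistency

**Definition 1** (Calibration function and level, following [6, 11]). The calibration function is
$$
H(\varepsilon)=\inf\{\delta\phi(f,q):\ f\in\mathcal F,\ q\in\Delta_m,\ \delta\ell(f,q)\ge\varepsilon\},
$$
with $\inf\emptyset=+\infty$. The level of consistency is $\eta=\sup\{\varepsilon\ge0:H(\varepsilon)=0\}$.

Consistency means $\eta=0$. If $\check H\le H$ is convex, Jensen's inequality gives $\check H(\mathbb E\,\delta\ell)\le\mathbb E\,\delta\phi$ for every data distribution. In the stochastic gradient analysis of [6], the number of iterations sufficient for accuracy $\varepsilon$ is proportional to $\check H(\varepsilon)^{-2}$.

### 3.1 Bounds for the Quadratic Surrogate

We consider the surrogate
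$$
\Phi(f,y)=\frac1{2k}\|f+M(:,y)\|^2, \tag{1}
$$
where $M\in\mathbb R^{k\times m}$ is any target matrix. The surrogate of [6, 11] is the case $M=L$. For that case, the main theorem of [11] states that
$$
H(\varepsilon)\ge\min_{i\ne j}\ \sup_{v\ge0}\frac{(\varepsilon v-\xi_{ij}(v))_+^2}{2k\|P(\mathbf e_i-\mathbf e_j)\|^2},\qquad
\xi_{ij}(v)=\|L^{\mathsf T}(vI-P)(\mathbf e_i-\mathbf e_j)\|_\infty. \tag{2}
$$
Here and below, $0/0=0$ and $a/0=+\infty$ for $a>0$. When $\mathcal F$ contains the columns of $L$, the choice $v=1$ recovers the bound of [6].

## 4 Exact Calibration Function for Inconsistent Surrogates

Let $\mathcal J=\operatorname{pred}(\mathcal F)$ be the set of attainable predictions. Let $d\le\dim\mathcal F$ be the dimension of the span of all vectors $P(\mathbf e_i-\mathbf e_j)$.

**Theorem 2** (Exact calibration function). *For every loss $L$, target matrix $M$, subspace $\mathcal F$ and $\varepsilon>0$, the surrogate (1) satisfies*
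$$
H(\varepsilon)=\min_{j\in\mathcal J,\ i\ne j}\ \ \max_{v\ge0,\ \mu\in\Delta_k}\ \frac{(\varepsilon v-\xi_{ij}(v,\mu))_+^2}{2k\|P(\mu-\mathbf e_j)\|^2}, \tag{3}
$$
*where*
$$
\xi_{ij}(v,\mu)=\max_{y}\bigl[\,vL^{\mathsf T}(\mathbf e_j-\mathbf e_i)+M^{\mathsf T}P(\mu-\mathbf e_j)\,\bigr]_y .
$$
*The inner maximum is attained by a mixture $\mu$ with at most $\max(d,1)$ nonzero entries. For every $d\ge2$, there is a consistent setting with $M=L$ in which allowing only $d-1$ nonzero entries makes the right side of (3) zero on an interval.*

As in [6, 11], the proof splits the definition of $H$ into quadratic programs indexed by $(i,j)$. We keep all the constraints saying that $j$ has the top score, and $\mu$ is the normalized vector of their multipliers. The details are in Appendix B.

**Corollary 3.** *In every setting there is a constant $C>0$, depending on $L$, $M$ and $\mathcal F$, such that $H(\varepsilon)\ge C(\varepsilon-\eta)_+^2$ for all $\varepsilon$, where $\eta$ is the true level.*

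**Remark.** For $M=L$ and $\mu=\mathbf e_i$ we have $\xi_{ij}(v,\mathbf e_i)\le\xi_{ij}(v)$, so (3) implies (2). Any choice of $(v,\mu)$ for each pair gives a valid lower bound, and some choice gives equality.

**Remark.** The last statement of Theorem 2 shows that (2) can fail to certify a consistent setting. Corollary 3 shows that (3) always gives a convergence rate down to the true level.

## 5 Bounds for the Mean Average Precision Loss

Let $r\ge3$ and $1\le s\le r$. A label is a set $y\subseteq[r]$ of relevant items with $1\le|y|\le s$, identified with its indicator vector. A prediction is a permutation $\sigma$, which places item $p$ at position $\sigma(p)$. If the items of $y$ occupy the positions $A_1<\dots<A_{|y|}$, put
$$
G_\sigma(y)=\sum_{x=1}^{|y|}\frac{x}{A_x}=\sum_{\substack{p,p'\in y\\ p\le p'}}\frac1{\max(\sigma(p),\sigma(p'))},\qquad
\mathrm{AP}_\sigma(y)=\frac{G_\sigma(y)}{|y|}. \tag{4}
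$$
The loss is $L(\sigma,y)=1-\mathrm{AP}_\sigma(y)$. Following [11], we take $M=L$ and let $\mathcal F$ be the column space of the matrix $F_{\sigma,p}=1/\sigma(p)$. Prediction from $F\vartheta$ then amounts to sorting $\vartheta\in\mathbb R^r$. The example of [11] is the case $s=r$.

With $h_1=\sum_{a\le r}1/a$ and $h_2=\sum_{a\le r}1/a^2$, define
$$
c_r=\frac{rh_2-h_1^2}{r(r-1)}\sim\frac{\zeta(2)}r,\qquad
\tau=\frac{r(\frac12h_1^2-h_1-\frac32h_2)+2h_1^2}{(r-2)(rh_2-h_1^2)}\sim\frac{\log^2r}{2\zeta(2)\,r}. \tag{5}
$$
Lemma 9 shows that $0<\tau\le1$ and that the surrogate minimizer sorts the vector
$$
\theta(q)=\mathbb E_q\bigl[w(|y|)\,y\bigr],\qquad w(n)=\frac{1+(n-1)\tau}{n}. \tag{6}
$$
The weight behaves like $1/n$ below the size $1/\tau$ and is nearly constant above it. This produces two regimes. The bound (2) says little in either of them.

**Proposition 4.** *For every integer $n$ with $1\le n\le\min(s,1/\tau)$, the right side of (2) is zero for $0<\varepsilon\le1-n/r-8(1+\log n)/n$.*

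The choices $n=s$ and $n=\lceil\sqrt{r\log r}\rceil$ give the two entries in the table of Section 1.

### 5.1 Few Relevant Items

**Theorem 5.** *For all $r$ and $s$,*
$$
H(\varepsilon)\ \ge\ \frac{c_r}{12s}\Bigl(\varepsilon-\frac{1+(s-1)\tau}{e}\Bigr)_+^2 . \tag{7}
$$
*If $s\to\infty$ and $s\tau\to0$, then $\eta\to1/e$, and $H(\varepsilon)=\Theta(1/(rs))$ for every fixed $\varepsilon\in(1/e,1)$.*

The proof (Appendix C) matches the $x$-th relevant item of the predicted ranking with the $x$-th relevant item of a competing ranking. On average, this matching satisfies the constraints of a transportation problem. We bound its value with explicit dual potentials.

### 5.2 Many Relevant Items

Let $\varphi=(1+\sqrt5)/2$.

**Theorem 6.** *Suppose that $\Lambda:=\log(s\tau)\to\infty$, and put $\Gamma=\sqrt{2\Lambda\log\varphi}$. Then*
$$
1-\eta=e^{-(1+o(1))\Gamma}.
$$
*For every fixed $\gamma>0$, we have $H(\varepsilon)=\Theta(\log^2r/r^2)$ uniformly over*
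$$
1-e^{-(1+\gamma)\Gamma}\le\varepsilon\le1-4/\log^2r .
$$
*In particular, for $s=r$,*
$$
\eta=1-\exp\Bigl(-(2+o(1))\sqrt{\log\varphi\,\log\log r}\Bigr).
$$

Struminsky et al. [11] reported numerical evidence that the level grows with $r$. Theorem 6 proves that it tends to the worst possible value, though very slowly.

The golden ratio comes from a recurrence (Appendix D). To ruin the ranking of labels of size $n$, one needs about $\rho n$ irrelevant items with scores at least as high, where $\rho$ is large. These items must get their scores from labels of size at least $\rho^2n$, since smaller labels containing them would be ranked well. The tail of the weighted label-size distribution therefore satisfies, approximately, $T(n)\le T(\rho n)+T(\rho^2n)$.

The deterioration is caused by the term $\tau$ in (6), and it disappears for the targets $y/|y|$. Consider two surrogates on $u\in\mathbb R^r$, both decoded by sorting:
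$$
\Phi_{\rm ls}(u,y)=\Bigl\|u-\frac y{|y|}\Bigr\|^2,\qquad
\Phi_{\rm ce}(u,y)=\log\sum_pe^{u_p}-\frac1{|y|}\sum_{p\in y}u_p .
$$
The first is due to Ramaswamy et al. [8], and the second is the softmax cross-entropy.

**Corollary 7.** *For all $r$, $s$, $q$ and $u$,*
$$
\delta\ell\le\frac1e+\sqrt{6s\,\delta\phi_{\rm ls}},\qquad
\delta\ell\le\frac1e+(1+\log s)\sqrt{\delta\phi_{\rm ce}/2}.
$$
*In neither inequality can $1/e$ be replaced by a smaller absolute constant.*

## 6 Discussion

**Related works.** The closest work is [11]. The use of quadratic programming duality in the inconsistent case and the subspace used for mAP come from that paper. The decomposition into pairs of outputs comes from [6].

Nowak-Vila et al. [5] express the calibration function exactly as a Bregman divergence between sets. They assume that the surrogate estimates a statistic in which the loss is affine, which makes it consistent. Our Lemma 8 is the analogous quadratic statement without this assumption. Guarantees for consistent least-squares surrogates appear in [3, 4].

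For mAP, Calauzènes et al. [2] proved that convex score-and-sort surrogates are inconsistent. Ramaswamy and Agarwal [7] showed that consistency requires dimension of order $r^2$. Ramaswamy et al. [8] proved that $\Phi_{\rm ls}$ is consistent under a condition on the distribution, and Corollary 7 gives the sharp guarantee without any condition. Recently, Zhang [12] gave upper bounds on the level of several surrogates for the Jaccard loss.

**Conclusion.** The calibration function of the quadratic surrogate has an exact dual description in terms of sparse mixtures of outputs. For mAP, the true behavior differs substantially from what a single competing output can certify. The level passes from $1/e$ to $1$ as the number of relevant items crosses the scale $r/\log^2r$.

**Future work.** We do not determine the limiting level when $s\tau$ tends to a positive constant. Theorem 6 is asymptotic, and its constants are not useful at practical values of $r$, whereas (7) and Corollary 7 hold for every $r$. We also do not claim that $1/e$ is optimal among all surrogates decoded by sorting.

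---

# Supplementary Material (Appendix)

## Outline

- Section A: Two lemmas expressing the calibration function as a distance.
- Section B: Proofs of Theorem 2 and Corollary 3.
- Section C: Proofs of Proposition 4, Theorem 5 and Corollary 7.
- Section D: Proof of Theorem 6.

## A Technical Lemmas

For $\varepsilon>0$, define
$$
K_j=\{f\in\mathcal F:f_j\ge f_c\ \text{for all }c\},\qquad
Q_{ij}=\{q\in\Delta_m:\ell_j(q)-\ell_i(q)\ge\varepsilon\}.
$$
The first lemma is an exact version of the decomposition used in [6, 11].

**Lemma 8.** *We have $H(\varepsilon)=\min_{j\in\mathcal J,\,i\ne j}H_{ij}(\varepsilon)$, where*
$$
H_{ij}(\varepsilon)=\min_{f\in K_j,\ q\in Q_{ij}}\frac1{2k}\|f+PMq\|^2
$$
*and $H_{ij}(\varepsilon)=+\infty$ if $Q_{ij}$ is empty.*

*Proof.* For $f\in\mathcal F$, the conditional surrogate risk is $\frac1{2k}\|f+PMq\|^2$ plus a term independent of $f$. Hence $\delta\phi(f,q)=\frac1{2k}\|f+PMq\|^2$. If $\operatorname{pred}(f)=j$, then $\delta\ell(f,q)\ge\varepsilon$ holds exactly when $q\in Q_{ij}$ for some $i\ne j$.

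For $j\in\mathcal J$, the set $\{f\in\mathcal F:\operatorname{pred}(f)=j\}$ is a dense subset of $K_j$. Indeed, if $\operatorname{pred}(f^0)=j$ and $f\in K_j$, then $\operatorname{pred}(f+tf^0)=j$ for all $t>0$. Continuity now gives the formula. The minimum is attained because $K_j$ is closed and $Q_{ij}$ is compact. ∎

Let $\Pi$ be the Euclidean projection onto the cone of non-increasing vectors in $\mathbb R^r$. We use three standard properties of this isotonic regression [9]:

- it preserves the sum of the entries;
- it commutes with adding a constant vector;
- $\theta\le\theta'$ implies $\Pi\theta\le\Pi\theta'$ entrywise.

**Lemma 9.** *In the setting of Section 5, we have $0<\tau\le1$, and $-PLq-F\theta(q)$ is a constant vector. Moreover,*
$$
H(\varepsilon)=\frac{c_r}2\min\Bigl\{\|\theta(q)-\Pi\theta(q)\|^2:\ \mathbb E_q[\mathrm{AP}_\pi-\mathrm{AP}_{\rm id}]\ge\varepsilon\Bigr\}, \tag{8}
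$$
*where the minimum is over distributions $q$ and permutations $\pi$.*

The products $F^{\mathsf T}F$ and $L^{\mathsf T}F$ are also studied in [11]. We derive what we need directly.

*Proof.* Let $(a,b,x)$ be a uniformly random triple of distinct positions. Since $k=r!$,
$$
\tfrac1kF^{\mathsf T}F=c_rI+\mathbb E\bigl[\tfrac1{ab}\bigr]\mathbf 1\mathbf 1^{\mathsf T},\qquad
c_r=\mathbb E\bigl[\tfrac1a(\tfrac1a-\tfrac1b)\bigr]=\frac{h_2}r-\frac{h_1^2-h_2}{r(r-1)}. \tag{9}
$$
Put $\tilde c_r=\mathbb E\bigl[\frac1{\max(a,x)}(\frac1a-\frac1b)\bigr]$. Symmetrizing in $a$ and $b$ gives
$$
2c_r=\mathbb E\bigl(\tfrac1a-\tfrac1b\bigr)^2,\qquad
2\tilde c_r=\mathbb E\Bigl[\Bigl(\tfrac1{\max(a,x)}-\tfrac1{\max(b,x)}\Bigr)\bigl(\tfrac1a-\tfrac1b\bigr)\Bigr],
$$
so $0<\tilde c_r\le c_r$. Next,
$$
X:=\sum_{a\ne x}\frac1{a\max(a,x)}=h_1-h_2+\frac{h_1^2-h_2}2,\qquad
\sum_{a\ne x}\frac1{\max(a,x)}=2(r-h_1).
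$$
Summing over $b$ first, we obtain $r(r-1)(r-2)\tilde c_r=rX-2h_1(r-h_1)$. Thus $\tilde c_r/c_r$ equals the number $\tau$ in (5).

By (9), $F$ is injective. By symmetry, the projection of the vector $(\mathrm{AP}_\sigma(y))_\sigma$ onto $\mathcal F$ therefore has the form $F(wy+w'\mathbf 1)$. The vector $F\mathbf 1=h_1\mathbf 1$ is constant, so $w$ may be chosen freely when $y=[r]$.

Otherwise, take $p\in y$ and $p'\notin y$. Taking inner products with $F(\mathbf e_p-\mathbf e_{p'})$ gives, for uniformly random $\sigma$,
$$
c_rw=\mathbb E\Bigl[\mathrm{AP}_\sigma(y)\Bigl(\frac1{\sigma(p)}-\frac1{\sigma(p')}\Bigr)\Bigr]=\frac{c_r+(|y|-1)\tilde c_r}{|y|}.
$$
Here we used the second expression in (4). Its terms that do not involve $p$ contribute zero, by exchanging $p$ and $p'$. Hence $w=w(|y|)$, which proves the claim about $PLq$.

By the rearrangement inequality, $K_\sigma$ consists of the vectors $F\vartheta$ with $\vartheta$ non-increasing along $\sigma$, and every permutation lies in $\mathcal J$. After relabeling the items, we may take $j=\mathrm{id}$ in Lemma 8. Adding constants preserves $K_{\rm id}$, so for fixed $q$ we must minimize $\frac1{2k}\|F(\vartheta-\theta(q))\|^2$ over non-increasing $\vartheta$.

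By (9), this is at least $\frac{c_r}2\|\theta(q)-\Pi\theta(q)\|^2$. Equality holds at $\vartheta=\Pi\theta(q)$, because the residual sums to zero. ∎

We also record an upper bound. Let $n\le s$ and let $q$ be concentrated on the last $n$ items. Then $\mathrm{AP}_{\rm id}\le n/r$ and $\|\theta-\Pi\theta\|\le\|\theta\|$. Hence
$$
H(\varepsilon)\le\tfrac12c_r\,n\,w(n)^2\qquad\text{for }\varepsilon\le1-n/r. \tag{10}
$$

## B Proof of Theorem 2

By Lemma 8, it suffices to show that the inner maximum in (3) equals $H_{ij}(\varepsilon)$. If $Q_{ij}$ is empty, take $v=1$ and $\mu=\mathbf e_j$. Then $\xi_{ij}(v,\mu)<\varepsilon$, and the ratio is $+\infty$. Assume from now on that $Q_{ij}$ is nonempty.

**Every choice gives a lower bound.** Fix $(v,\mu)$ and put $g=P(\mu-\mathbf e_j)$. For $f\in K_j$ we have $\langle f,g\rangle=\langle f,\mu\rangle-f_j\le0$. For $q\in Q_{ij}$, averaging over $y\sim q$ gives $\xi_{ij}(v,\mu)\ge\varepsilon v+\langle PMq,g\rangle$. Therefore
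$$
\varepsilon v-\xi_{ij}(v,\mu)\le-\langle f+PMq,g\rangle\le\|f+PMq\|\,\|g\|.
$$
So the ratio in (3) is at most $H_{ij}(\varepsilon)$, also when $g=0$.

**Some sparse choice gives equality.** If $H_{ij}(\varepsilon)=0$, every choice does. Otherwise, let $(f,q)$ attain the minimum and put $z=-PMq-f\ne0$.

The point $f$ is the projection of $-PMq$ onto $K_j$. Hence $\langle z,f\rangle=0$, and $z$ belongs to the polar cone of $K_j$ within $\mathcal F$. By Farkas' lemma, this cone is generated by the vectors $P(\mathbf e_c-\mathbf e_j)$. By Carathéodory's theorem for cones, at most $d$ of them suffice to represent $z$. Normalizing the coefficients gives $\mu\in\Delta_k$ with at most $d$ nonzero entries such that $g=P(\mu-\mathbf e_j)$ is a positive multiple of $z$.

First-order optimality in $q$ says that $q$ minimizes $q'\mapsto-\langle PMq',g\rangle$ over $Q_{ij}$. The minimum value is $\langle z+f,g\rangle=\|z\|\,\|g\|$. By linear programming duality, some $v\ge0$ satisfies
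$$
\|z\|\,\|g\|=\min_{q'\in\Delta_m}\bigl\{-\langle PMq',g\rangle+v\bigl(\varepsilon-\ell_j(q')+\ell_i(q')\bigr)\bigr\}=\varepsilon v-\xi_{ij}(v,\mu).
$$
The ratio in (3) then equals $\|z\|^2/(2k)=H_{ij}(\varepsilon)$.

**The support size is optimal.** Take the labels $y\in[d]$ and the predictions $0,0',1,\dots,d$, in this tie-breaking order. Put
$$
L(0,y)=d+1,\qquad L(0',y)=d-1,\qquad L(c,y)=d\cdot\mathbb 1\{c\ne y\}\quad(c\in[d]).
$$
Let $\mathcal F=\{f:f_0=f_{0'}\}$. The vectors $P(\mathbf e_i-\mathbf e_j)$ span the orthogonal complement of $\mathbf 1$ in $\mathcal F$, which has dimension $d$.

The projection replaces rows $0$ and $0'$ of $L$ by the constant $d$. Every maximizer of $-PLq$ is therefore a most probable label $c\in[d]$. Its loss is at most $d-1$, so it is optimal. By Lemma 8, $\eta=0$.

For $j=0$ and $i=0'$, however, $\xi_{ij}(v,\mu)=2v-d\min_{y\in[d]}\mu_y$. If $\mu$ has fewer than $d$ nonzero entries, this equals $2v$, and the ratio vanishes for all $\varepsilon\le2$. ∎

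*Proof of Corollary 3.* Fix $j\in\mathcal J$ and $i\ne j$. By Lemma 8, the linear program
$$
\max\{\ell_j(q)-\ell_i(q):\ q\in\Delta_m,\ -PMq\in K_j\}
$$
is infeasible or has value at most $\eta$. In both cases, duality gives multipliers $\lambda_c\ge0$ with
$$
\max_y\Bigl[L^{\mathsf T}(\mathbf e_j-\mathbf e_i)+M^{\mathsf T}P\sum_c\lambda_c(\mathbf e_c-\mathbf e_j)\Bigr]_y\le\eta .
$$
The entry $\lambda_j$ is arbitrary, so we may assume $\lambda\ne0$. For $v=1/\sum_c\lambda_c$ and $\mu=v\lambda$ we get $\xi_{ij}(v,\mu)\le v\eta$. Substitute this into (3) and take the minimum over the finitely many pairs. ∎

## C Derivations for Few Relevant Items

*Proof of Proposition 4.* Put $\alpha=4(1+\log n)/n$. We may assume $\alpha<1/2$ and $n<r$, since otherwise the range of $\varepsilon$ is empty. Let $q$ give probability $\alpha$ to $\{1\}$ and probability $1-\alpha$ to the set of the last $n$ items. Let $j=\mathrm{id}$ and let $i$ be the reverse order. Then
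$$
\ell_j-\ell_i\ge(1-\alpha)(1-n/r)-\alpha\ge\varepsilon.
$$
Since $w(n)\le2/n$, we also have
$$
(F\theta)_j-(F\theta)_i\ge\alpha(1-1/r)-w(n)(1+\log n)\ge0.
$$
By Lemma 9, for every $v\ge0$,
$$
\xi_{ij}(v)\ge q^{\mathsf T}L^{\mathsf T}(vI-P)(\mathbf e_j-\mathbf e_i)=v(\ell_j-\ell_i)+(F\theta)_j-(F\theta)_i\ge\varepsilon v .
$$
So the numerator in (2) vanishes for this pair. ∎

The next lemma is the source of the constant $1/e$. For a fixed permutation $\pi$, write $D(y)=(G_\pi(y)-G_{\rm id}(y))_+$, with $D(\emptyset)=0$.

**Lemma 10** (Transport inequality). *Let $s\ge1$ be real. Let $\nu$ be a nonnegative measure on subsets of $[r]$ of size at most $s$, with marginals $\theta_p=\nu\{y:p\in y\}$. For any $\omega_1\ge\dots\ge\omega_r\ge0$,*
$$
\sum_y\nu(y)D(y)\le\frac1e\sum_p\omega_p+\langle\chi,(\theta-\omega)_+\rangle,
$$
*where $\chi\in\mathbb R^r$ satisfies $\|\chi\|^2\le6s$ and $\|\chi\|_\infty\le1+\log s$.*

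*Proof.* Suppose first that $\theta\le\omega$. By continuity, we may assume $\omega_r>0$.

**Step 1: a transport plan.** For a set $y$, let $A_1<A_2<\cdots$ be its positions under $\pi$, and let $B_1<B_2<\cdots$ be its elements. Since $x\le A_x$,
$$
\frac x{A_x}-\frac x{B_x}=\frac x{A_x}\Bigl(1-\frac{A_x}{B_x}\Bigr)\le\Bigl(1-\frac{A_x}{B_x}\Bigr)_+ .
$$
Define $X_{ab}=\omega_b^{-1}\,\nu\{y:(A_x,B_x)=(a,b)\text{ for some }x\}$. Then
$$
\sum_y\nu(y)D(y)\le\sum_b\omega_b\sum_aX_{ab}(1-a/b)_+ . \tag{11}
$$
The column sums satisfy $\sum_aX_{ab}=\theta_b/\omega_b\le1$.

For the rows, fix $u\in[r]$. The indices $x$ with $A_x\le u$ form an initial segment, so the corresponding $B_x$ are the smallest elements of $y$. As $1/\omega_p$ is non-decreasing in $p$,
$$
\sum_{a\le u}\sum_bX_{ab}=\sum_y\nu(y)\sum_{x:A_x\le u}\frac1{\omega_{B_x}}
\le\sum_y\nu(y)\sum_{\substack{p\in y\\ \pi(p)\le u}}\frac1{\omega_p}
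=\sum_{p:\pi(p)\le u}\frac{\theta_p}{\omega_p}\le u. \tag{12}
$$

**Step 2: dual potentials.** Fix $t\in[r]$ and put $t_0=t/e$. For real $a,b>0$, let $b'=\max(b,t_0)$ and
$$
\alpha(a)=\Bigl(\log\frac t{a+t_0}\Bigr)_+,\qquad\beta(b)=\frac{t_0}{b'}+\log\frac{b'}t .
$$
The function $\alpha$ is nonnegative and non-increasing. The function $\beta$ is zero up to $t_0$ and increases afterwards. The inequality $\log x\ge1-1/x$ gives
$$
\alpha(a)+\beta(b)\ge\log\frac{b'}{a+t_0}+\frac{t_0}{b'}\ge1-\frac a{b'}\ge1-\frac ab .
$$
Thus $\alpha(a)+\beta(b)\ge(1-a/b)_+$. In the integrals the logarithmic terms cancel:
$$
\int_0^\infty\alpha+\int_0^t\beta=\int_{t_0}^t\frac{t_0}x\,dx=\frac te .
$$

For positive integers $a,b$ and $0\le x<1$, we have $(1-\frac ab)_+\le(1-\frac{a-x}{b-x})_+$. Averaging over $x$ gives
$$
(1-a/b)_+\le\bar\alpha_a+\bar\beta_b,\qquad\bar\alpha_a=\int_{a-1}^a\alpha,\quad\bar\beta_b=\int_{b-1}^b\beta .
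$$
The sequence $\bar\alpha$ is nonnegative and non-increasing, so (12) and summation by parts yield $\sum_{a,b}X_{ab}\bar\alpha_a\le\sum_a\bar\alpha_a$. Together with the column sums, this gives
$$
\sum_{b\le t}\sum_aX_{ab}(1-a/b)_+\le\sum_a\bar\alpha_a+\sum_{b\le t}\bar\beta_b\le\frac te .
$$
This holds for every $t$. A second summation by parts bounds (11) by $\frac1e\sum_b\omega_b$.

**Step 3: general marginals.** Delete each item $p$ with $\theta_p>\omega_p$ from $y$ independently with probability $1-\omega_p/\theta_p$. The resulting measure has marginals $\min(\theta_p,\omega_p)$, so Steps 1 and 2 apply to it.

By (4), deleting $p$ does not increase $G_{\rm id}$. It decreases $G_\pi$ by at most $\chi_p:=\psi(\pi(p))$, where
$$
\psi(a)=\int_0^s\frac{dx}{\max(a,x)}=\begin{cases}1+\log(s/a),&a\le s,\\ s/a,&a\ge s.\end{cases}
$$
Hence the deletions lower $\sum_y\nu(y)D(y)$ by at most $\langle\chi,(\theta-\omega)_+\rangle$. Since $\psi$ decreases, $\|\chi\|_\infty\le\psi(1)=1+\log s$ and $\|\chi\|^2\le\int_0^\infty\psi^2=5s+s$. ∎

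*Proof of Theorem 5.* Let $(q,\pi)$ be feasible in (8). Apply Lemma 10 with $\nu(y)=q_yw(|y|)$ and $\omega=\Pi\theta$. We have $w(n)\ge1/n$ and $\sum_p\omega_p=\sum_p\theta_p\le1+(s-1)\tau$. Therefore
$$
\varepsilon\le\sum_y\nu(y)D(y)\le\frac{1+(s-1)\tau}e+\sqrt{6s}\,\|\theta-\Pi\theta\|.
$$
With (8), this proves (7).

Now let $s\to\infty$ and $s\tau\to0$. Then $sw(s)\to1$ and $s/r\to0$. Put $b=\lceil s/(e-1)\rceil$, $S=\{b+1,\dots,b+s\}$ and $Z=b+1/w(s)$. Give probability $1/Z$ to each singleton $\{p\}$ with $p\le b$, and probability $1/(Zw(s))$ to $S$.

The vector $\theta$ equals $1/Z$ on $[b+s]$ and zero afterwards, so $\theta=\Pi\theta$. If $\pi$ ranks $S$ first, then
$$
\mathbb E_q[\mathrm{AP}_\pi-\mathrm{AP}_{\rm id}]\ge\frac1Z\Bigl(\frac b{sw(s)}\sum_{x=1}^s\frac1{b+x}-\sum_{p=1}^b\frac1p\Bigr)
=\frac b{b+s}\log\frac{b+s}b+o(1)\longrightarrow\frac1e . \tag{13}
$$
Together with (7), this gives $\eta\to1/e$. The order of $H$ follows from (7) and from (10) with $n=s$. ∎

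*Proof of Corollary 7.* Relabel the items so that the prediction is $\mathrm{id}$. Apply Lemma 10 to $\nu(y)=q_y/|y|$, whose marginals $\theta$ sum to one.

For $\Phi_{\rm ls}$, take $\omega=\Pi\theta$ and use $\delta\phi_{\rm ls}=\|u-\theta\|^2\ge\|\theta-\Pi\theta\|^2$.

For $\Phi_{\rm ce}$, take $\omega=\operatorname{softmax}(u)$. Then $\delta\phi_{\rm ce}=\mathrm{KL}(\theta\,\|\,\omega)$, and Pinsker's inequality gives $\sum_p(\theta_p-\omega_p)_+\le\sqrt{\delta\phi_{\rm ce}/2}$.

For sharpness, use the distribution in (13) with $w(n)=1/n$ and $r=2s$. Strictly decreasing vectors $u$ make either excess surrogate risk arbitrarily small. ∎

## D Derivations for Many Relevant Items

Put $n_0=1/\tau$. By (6),
$$
nw(n)\le2\quad(n\le n_0),\qquad\tau\le w(n)\le2\tau\quad(n\ge n_0). \tag{14}
$$
For a permutation $\pi$, define the defect
$$
g(y)=\bigl(1-\mathrm{AP}_\pi(y)\bigr)+\mathrm{AP}_{\rm id}(y),
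$$
a sum of two nonnegative terms. The pair $(q,\pi)$ is feasible in (8) at $\varepsilon=1-\delta$ exactly when $\mathbb E_qg\le\delta$.

### D.1 A Distribution with Large Excess Risk

**Lemma 11.** *Under the assumptions of Theorem 6, $1-\eta=O(\Lambda e^{-\Gamma})$.*

*Proof.* For a large integer $J$, put $n_1=\lceil n_0\rceil$ and $n_{j+1}=\lceil\varphi^{J-j}\rceil n_j$ for $1\le j<J$. Each ratio $n_{j+1}/n_j$ is at least two. Take disjoint sets $S_1,\dots,S_J$ and $R_1,\dots,R_{J-2}$ with $|S_j|=n_j$ and $|R_j|=n_{j+1}$.

Their total size is at most $3n_J$, and $\log(3n_J/n_0)\le\frac12J^2\log\varphi+O(J)$. We can therefore choose
$$
J=\sqrt{2\Lambda/\log\varphi}-O(1)
$$
so that the total size is at most $s$.

Number the items so that $\mathrm{id}$ begins with $R_1,S_1,\dots,R_{J-2},S_{J-2},S_{J-1},S_J$. Let $\pi$ begin with $S_1,\dots,S_J$. The labels are
$$
y_j=S_j\cup\bigcup_{i\le j-2}R_i,\qquad j=1,\dots,J.
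$$
Put $a_J=1$ and $a_j=\mathrm{Fib}_{J-j}$ for $j<J$, where $\mathrm{Fib}_1=\mathrm{Fib}_2=1$ are the first Fibonacci numbers. This sequence is non-increasing, and $\sum_{i\ge j+2}a_i=a_j$ for $j\le J-2$. Let $q(y_j)$ be proportional to $a_j/w(|y_j|)$. By (14), $q(y_j)=O(\varphi^{-j})$.

Up to a common factor, $\theta$ equals $a_j$ on $S_j$ and $\sum_{i\ge j+2}a_i=a_j$ on $R_j$. It is zero elsewhere. Hence $\theta=\Pi\theta$, and (8) gives $1-\eta\le\mathbb E_qg$.

Fix $j\le J-2$ and put $\epsilon_j=\varphi^{j-J}$ and $b_j=\sum_{1\le i<j}n_i$. Then
$$
|y_j\setminus S_j|\le b_j\le\min(1,2\epsilon_j)\,n_j,\qquad n_j\le\epsilon_jn_{j+1}.
$$
Under $\mathrm{id}$, all of $R_j$ precedes $S_j$, so
$$
\mathrm{AP}_{\rm id}(y_j)\le\frac{b_j}{n_j}+\frac{2n_j}{n_{j+1}}\le4\epsilon_j .
$$
Under $\pi$, exactly $b_j$ items precede $S_j$, so
$$
1-\mathrm{AP}_\pi(y_j)\le\frac1{n_j}\Bigl(b_j+\sum_{x=1}^{n_j}\frac{b_j}{x+b_j}\Bigr)\le2\epsilon_j\Bigl(1+\log\bigl(1+\tfrac1{2\epsilon_j}\bigr)\Bigr).
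$$
Thus $g(y_j)=O(J\varphi^{j-J})$. The same estimate holds for $j\ge J-1$ because $g\le2$. Summing over $j$ gives $\mathbb E_qg=O(J^2\varphi^{-J})=O(\Lambda e^{-\Gamma})$. ∎

### D.2 A Recurrence for the Label Sizes

Fix $\delta>0$ and a pair $(q,\pi)$ with $\mathbb E_qg\le\delta$. Write
$$
\nu(y)=q_yw(|y|),\qquad z=\theta-\Pi\theta,\qquad T(x)=\nu\{y:|y|\ge x\},\qquad W(n)=\sum_{|y|<n}\nu(y)\,|y| .
$$
By (14),
$$
\sum_{|y|\ge n_0}\nu(y)g(y)\le2\tau\delta. \tag{15}
$$
We first show that large labels must carry a constant share of the probability.

**Lemma 12.** *If $\delta\le1/100$ and $\|z\|\le\sqrt\tau/100$, then $T(n_0)\ge\tau/100$.*

*Proof.* Put $T_0=T(n_0)$, and call $y$ small if $|y|<n_0$. By (14), the remaining labels have probability at most $T_0/\tau$.

Let $\theta^0$ be the marginals of $\nu$ restricted to small labels, and let $\omega=\Pi\theta^0\ge0$. We have $\theta-T_0\mathbf 1\le\theta^0\le\theta$. The properties of $\Pi$ and (14) give
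$$
\sum_p\omega_p\le2,\qquad\theta^0-\omega\le z+T_0\mathbf 1 .
$$

Let $V=\{p:\pi(p)\le10n_0\}$. For small $y$, each item outside $V$ contributes at most $1/10$ to the first expression for $G_\pi(y)$ in (4). Also $G_{\rm id}(y)\ge G_{\rm id}(y\cap V)$. Therefore
$$
\mathrm{AP}_\pi(y)-\mathrm{AP}_{\rm id}(y)\le w(|y|)\,D(y\cap V)+\tfrac1{10}.
$$
Apply Lemma 10, with size bound $n_0$, to the image of the restricted measure under $y\mapsto y\cap V$. Its marginals equal $\theta^0$ on $V$ and vanish elsewhere. We obtain
$$
0.99\le\frac{T_0}\tau+\frac1{10}+\frac2e+\sqrt{6n_0}\bigl(\|z\|+T_0\sqrt{10n_0}\bigr)\le0.87+9\,\frac{T_0}\tau .
$$
The claim follows. ∎

**Lemma 13** (Fibonacci inequality). *Let $n\ge n_0$ and $\rho\ge1$ be integers with $T(n)-T(2n)\ge128\rho\tau\delta$. Then*
$$
T(n)\le T(\rho n)+T(\rho^2n)+6\sqrt{\rho\tau\delta\,T(n)}+\frac{W(n)}{\rho n}+\frac{3\|z\|}{\sqrt n}.
$$

*Proof.* Let $U$ be the set of the top $n$ items of $\pi$, and put $t=\rho n$. Every label with $|y|\ge n$ satisfies
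$$
|U\setminus y|^2\le2n|y|\,g(y),\qquad|y\cap[t]|^2\le2t|y|\,g(y). \tag{16}
$$
For the first inequality, put $u=|U\setminus y|$ and let $A_x$ be the positions of $y$ under $\pi$. Each of the $u$ indices $x=n-u+1,\dots,n$ has $A_x\ge x+u$, hence $1-x/A_x\ge u/(2n)$. So $|y|(1-\mathrm{AP}_\pi(y))\ge u^2/(2n)$. For the second, put $N=|y\cap[t]|$ and note that $G_{\rm id}(y)\ge\sum_{x\le N}x/t\ge N^2/(2t)$.

By (15) and the hypothesis, some label $y_0$ has $n\le|y_0|<2n$ and $g(y_0)\le1/(64\rho)$. By (16),
$$
|U\cap[t]|\le|U\setminus y_0|+|y_0\cap[t]|\le4n\sqrt{\rho\,g(y_0)}\le n/2 .
$$
So $U'=U\setminus[t]$ has at least $n/2$ elements. In particular, $t<r$.

We compare the averages of $\theta$ on $U'$ and on $[t]$. By Cauchy–Schwarz and (15),
$$
\sum_{|y|\ge n}\nu(y)\sqrt{2\rho\,g(y)}\le E:=2\sqrt{\rho\tau\delta\,T(n)} .
$$
For $n\le|y|<\rho n$, (16) gives $|U'\setminus y|\le n\sqrt{2\rho g(y)}$. Counting only these labels,
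$$
\frac1{|U'|}\sum_{p\in U'}\theta_p\ge T(n)-T(\rho n)-2E .
$$
For $n\le|y|<\rho^2n$, (16) gives $|y\cap[t]|\le t\sqrt{2\rho g(y)}$. Bounding $|y\cap[t]|$ by $|y|$ for smaller labels and by $t$ for larger ones,
$$
\frac1t\sum_{p\le t}\theta_p\le\frac{W(n)}t+E+T(\rho^2n).
$$

The vector $\Pi\theta$ is non-increasing, so its average on $U'$ is at most its average on $[t]$. Replacing $\Pi\theta$ by $\theta$ changes the difference of these averages by at most $\|z\|(|U'|^{-1/2}+t^{-1/2})\le3\|z\|/\sqrt n$. Combining the three estimates proves the lemma. ∎

### D.3 Proof of Theorem 6

Fix $\lambda>\log\varphi$. Since $\varphi^{-1}+\varphi^{-2}=1$, the number $\kappa=1-e^{-\lambda}-e^{-2\lambda}$ lies in $(0,1)$. For $x\in[n_0,s]$, define
$$
u(x)=\bigl(2\lambda\log(s/x)+\sqrt\Lambda\bigr)^{1/2},\qquad u_0=u(n_0),\qquad\delta=\frac{e^{-u_0}}{u_0^2}.
$$
Then $\log(1/\delta)=(1+o(1))\sqrt{2\lambda\Lambda}$. We claim that, for large $\Lambda$, every pair $(q,\pi)$ with $\mathbb E_qg\le\delta$ satisfies
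$$
\|z\|>\kappa\sqrt\tau/600 . \tag{17}
$$
Suppose that some pair does not. Lemma 12 then gives $T(n_0)\ge\tau/100$.

**Choice of a scale.** Let $n$ maximize $T(x)e^{-u(x)}$ on $[n_0,s]$. We may take $n$ to be an integer, because $T(x)=T(\lceil x\rceil)$ and $u$ decreases. Put $u_*=u(n)\in[\Lambda^{1/4},u_0]$, $T_*=T(n)$ and $\rho=\lceil e^{u_*}\rceil$.

As a function of $\log x$, $u$ is concave and has slope $-\lambda/u_*$ at $x=n$. The maximality of $n$ therefore gives
$$
T(x)\le T_*\,(n/x)^{\lambda/u_*}\qquad\text{for all }x\ge n_0 . \tag{18}
$$
For $x>s$ this holds because $T(x)=0$. Maximality also gives $T_*\ge\tau e^{u_*-u_0}/100$, so
$$
\rho\tau\delta\le200\,T_*/u_0^2 . \tag{19}
$$
By (18), $T(n)-T(2n)\ge(1-2^{-\lambda/u_0})T_*$, which is of order $T_*/u_0$. In view of (19), the hypothesis of Lemma 13 holds for large $\Lambda$.

**The terms of the recurrence.** From (18) and $\rho\ge e^{u_*}$,
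$$
T(\rho n)+T(\rho^2n)\le(e^{-\lambda}+e^{-2\lambda})T_*=(1-\kappa)T_* .
$$
For large $\Lambda$ we have $\lambda/u_*\le1/2$, so $T(x)\le T_*\sqrt{n/x}$ on $[n_0,n]$. At $x=n_0$ this gives $\sqrt n\,T_*\ge\sqrt\tau/100$, and hence $nT_*\ge1/100$. The first of these inequalities implies
$$
3\|z\|/\sqrt n\le\kappa T_*/2 .
$$
By (14), the labels of size below $n_0$ contribute at most $2$ to $W(n)$. Therefore
$$
W(n)\le2+n_0T(n_0)+\int_{n_0}^nT(x)\,dx\le2+2nT_*\le202\,nT_* .
$$
Substituting these estimates and (19) into Lemma 13 and dividing by $T_*$, we get
$$
1\le1-\kappa+\frac{6\sqrt{200}}{u_0}+\frac{202}\rho+\frac\kappa2 .
$$
This fails for large $\Lambda$, since $u_0\ge\Lambda^{1/4}$ and $\rho\ge e^{\Lambda^{1/4}}$. So (17) holds.

**Conclusion.** By (8) and (17),
$$
H(1-\delta)\ge\frac{\kappa^2}{2\cdot600^2}\,c_r\tau,
$$
and $c_r\tau\sim\log^2r/(2r^2)$ by (5). Given $\gamma>0$, choose $\lambda$ strictly between $\log\varphi$ and $(1+\gamma)^2\log\varphi$. Then $\delta\ge e^{-(1+\gamma)\Gamma}$ for large $\Lambda$. As $H$ is non-decreasing, this proves the stated lower bound on $H$.

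It also shows that $1-\eta\ge e^{-(1+\gamma)\Gamma}$ for large $\Lambda$. Since $\gamma$ is arbitrary, Lemma 11 yields $1-\eta=e^{-(1+o(1))\Gamma}$.

For the upper bound on $H$, apply (10) with $n=\lceil n_0\rceil$. By (14), $nw(n)^2\le8\tau$. By (5), $n/r\le4/\log^2r$ for large $r$. Hence $H(\varepsilon)\le4c_r\tau$ throughout the stated range.

Finally, for $s=r$ we have $\Lambda=2\log\log r+O(1)$, so $\Gamma=(2+o(1))\sqrt{\log\varphi\,\log\log r}$. ∎
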